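# How Much Must Vertical Federated Feature Screening Reveal About the Labels?

Claude

*Autonomous unpublished manuscript*

## Abstract

Vertical Federated Feature Screening (VFS) encrypts the labels, but the party holding the features learns which of them survive. We ask how much label information this list must carry. We study independent binary labels, possibly rare, and $p$ conditionally independent features, of which $m$ follow a known pair of class-conditional laws and the rest are noise. Let $H$ be the entropy of the labels and $D$ the label information in one relevant feature. Suppose that $d$ features are retained, where $\log(p/d)\sim\beta D$ and $0<\beta<1$. When $p\gg H\gg mD$ and a mild likelihood ratio condition holds, there is a sharp transition at $D=\log(p/H)$. Above it, secure computation can retain almost all relevant features while leaking $o(H)$. Below it, every protocol that does so leaks a fraction of $H$ of order $\beta$, whatever cryptography it uses. The least possible fraction is given by the information bottleneck function and is attained by sending noisy labels in the clear. We also show that the first stage of VFS, run with any fixed-level permutation test, determines the labels up to an exchange of the classes once there are enough independent irrelevant groups.

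## 1 Introduction

In vertical federated learning (VFL), an *active party* holds the labels of $n$ users and a *passive party* holds their features. When the features are very numerous, it is natural to screen them before joint modeling [2]. The VFS algorithm of Yin et al. [1] does this under homomorphic encryption. It subsamples the controls, tests groups of features at a fixed level, and then screens the remaining features individually.

Encryption protects the computation but not its outcome. The passive party must be told which features survive, since it has to regroup them and supply them to the downstream task. An irrelevant feature survives because it happens to be associated with the labels of this particular sample. Each false positive is therefore a clue about the labels, and screening tolerates many false positives by design.

This paper asks whether a better protocol could avoid the disclosure. A protocol might add decoys, randomize the list, or choose it by an arbitrary secure computation on both datasets. We determine the best that any such protocol can do, in the sparse model of Section 3.1 and under the conditions of Section 4.2. There are three contributions.

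**Exact leakage and a sharp transition.** For weak signals, we find the smallest possible leakage up to $o(H)$ and show that encryption cannot reduce it. For strong signals, the leakage can be made $o(H)$. The transition is located to within the standard deviation bound for one feature's log-likelihood ratio (Theorem 1).

**Closed form and label prediction.** When each observation is only slightly informative, the smallest leakage is explicit. Below the transition, a passive party that knows a vanishing random fraction of the labels can then explain a fraction $\beta$ of the variance of the others (Corollary 1).

**Reconstruction from VFS.** With $N$ subsampled users, $N_1$ of them cases, order $N_1\log N$ independent irrelevant groups suffice for fixed-level permutation tests to determine the labels. For distance covariance, we give a polynomial-time approximate reconstruction (Theorem 2).

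## 2 Related works

**Label inference in VFL.** Known attacks use gradients, trained local models or embeddings [3, 4, 5]. Our lower bound uses only the retained set, so it also applies to an ideal trusted third party.

**Reconstruction and selection.** Many answers about a hidden vector determine it [6, 8], and averaging the random queries that scored well reveals hidden labels [7]. The proofs of Theorem 2 follow these two ideas. Fingerprinting gives lower bounds for differentially private top-$k$ selection [9, 10]. The closest information bound we know is due to Feldman, Lyu and Talwar [12]. They show that selecting $k$ of $p$ means to accuracy $\alpha$ requires memorizing $\Omega(k\log^2(p/k)/(n\alpha^2))$ nats of the sample, which is tight up to a constant in a wide range. There the entire sample is secret. Here the observer already holds all the features, and we obtain the exact leading term together with a transition. Passing through the information about a fresh observation also appears in [11].

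**Information bottleneck and identification.** The information bottleneck function [13, 14] governs testing against independence from a compressed sequence [15]. Related single-letter formulas govern database identification [16, 17]. In those problems an encoder sees only its own sequence. Our protocols may depend on the labels and the whole database together, and Theorem 1(3) shows that this can remove the leakage almost entirely. The new step is Proposition 1, which shows that this freedom gives no advantage below the transition. Its proof uses the $E_\gamma$ divergence familiar from channel resolvability [18]. The tensorization that follows it is the classical one of [13, 15].

## 3 Methodology

### 3.1 Notations and background

Logarithms are natural and $h$ is the binary entropy. The labels $Y=(Y_1,\dots,Y_n)$ are independent Bernoulli$(\pi)$ with $0<\pi\le1/2$, and $H=nh(\pi)$. Rare events correspond to $\pi\to0$.

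Let $P_0\ne P_1$ be laws on any measurable space, and set
$$P_q=(1-q)P_0+qP_1,\qquad F=P_\pi,\qquad u_q=dP_q/dF .$$
The relevant set $\mathcal F$ is a uniform $m$-subset of $\{1,\dots,p\}$, independent of $Y$. Given $(Y,\mathcal F)$, the entries of the feature matrix $\mathbf X$ are independent. The entry $X_{j,i}$ has law $P_{Y_i}$ if $j\in\mathcal F$ and law $F$ otherwise. Thus every column $X_j$ has marginal law $F^n$. All parameters may depend on $n$ and are known to both parties.

Let $\tilde X$ be a *fresh relevant feature*: given $Y$, it has law $\prod_iP_{Y_i}$ and is independent of everything else. The signal strength and the likelihood ratio are
$$D=n\iota,\qquad \iota=I(Y_1;\tilde X_1),\qquad w(x,y)=\prod_{i=1}^n u_{y_i}(x_i).$$

A *protocol* is any random map from $(\mathbf X,Y)$ to a transcript $T$ seen by the passive party. The pair $V=(\mathbf X,T)$ must determine a retained set $\hat{\mathcal F}$ with $|\hat{\mathcal F}|\le d<p$. We measure a protocol by
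$$L=\log(p/d),\qquad \mathrm{PSR}=E|\hat{\mathcal F}\cap\mathcal F|/m,\qquad \mathrm{Leak}=I(Y;T\mid\mathbf X).$$
For fixed $m$, the requirement $\mathrm{PSR}\to1$ is the sure screening property.

**Remark 1 (Treatment of Encryption).** We regard encryption as perfect and omit ciphertexts from $T$. This only strengthens a lower bound. We also place no limit on computation, on the number of rounds, or on what the active party learns.

### 3.2 Screening with noisy labels

Both of our upper bounds use the following procedure.

> **Algorithm 1** Noisy-label screening
>
> **Input:** a channel from a label to a message; a list size $d'\le d$.
>
> 1. The active party passes each $Y_i$ independently through the channel and sends the output $U_i$.
> 2. The passive party computes $q_i=\Pr(Y_i=1\mid U_i)$ and the scores $\Lambda_j=\prod_i u_{q_i}(X_{j,i})$.
> 3. The $d'$ features with the largest scores are retained.

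The *open version* sends the $U_i$ in the clear. The *sealed version* takes $U_i=Y_i$, runs inside a secure two-party computation [19], and releases only the retained set.

## 4 Theoretical analysis

### 4.1 The information bottleneck function

For $0\le\beta\le1$, define
$$\Gamma(\beta)=\inf\big\{I(U;Y_1):\ U-Y_1-\tilde X_1\text{ is a Markov chain},\ I(U;\tilde X_1)\ge\beta\iota\big\}.$$
Lemma 2 in the appendix shows that, for an absolute constant $c>0$ and every model,
$$c\,\beta H\le n\Gamma(\beta)\le\beta H. \tag{1}$$

### 4.2 Asymptotic leakage of screening

Let $K$ be the essential supremum of $\max(u_0,u_1)$, and let $\sigma^2=2+\log K$. We impose the following conditions as $n\to\infty$.

(C1) **(Sample Size and Dimension)** $n\pi\to\infty$, $p/H\to\infty$ and $d\ge2m$.

(C2) **(Sparsity)** $mD=o(H)$.

(C3) **(Likelihood Ratio)** $\sigma^2=o(D)$.

(C4) **(Dimension Reduction)** $L/D\to\beta\in(0,1)$.

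Condition (C1) allows rare events and ultrahigh dimension. Condition (C2) ensures that the features alone do not reveal the labels. Since $K\le1/\pi$, Condition (C3) holds for all $P_0,P_1$ when $\log(1/\pi)=o(D)$. It also holds when $K$ is bounded and $D\to\infty$. Condition (C4) specifies how much reduction is demanded relative to the signal. The distance from the transition is
$$\omega=\frac{D-\log(p/H)}{\sqrt{\sigma^2D}} .$$

**Theorem 1 (Minimal Leakage of Screening).** *Assume (C1)–(C4).*

*(1) Attainability: The open version of Algorithm 1, with a suitable channel, has $\mathrm{PSR}\to1$ and $\mathrm{Leak}\le n\Gamma(\beta)+o(H)$.*

*(2) Weak Signals: If $\omega\to-\infty$, every protocol with $\mathrm{PSR}\to1$ has*
$$\mathrm{Leak}\ge n\Gamma(\beta)-o(H).$$

*(3) Strong Signals: If $\omega\to+\infty$, the sealed version, with a suitable $d'$, has $\mathrm{PSR}\to1$ and $\mathrm{Leak}=o(H)$.*

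By (1), the minimal leakage drops from order $H$ to $o(H)$ at the transition. Informally, $pe^{-D}$ counts the irrelevant features that look as good as a relevant one. The labels can be protected when these are far fewer than $H$. When they are far more numerous, encryption offers no first-order gain over the open version. The lower bound allows the protocol to know $P_0$ and $P_1$, so it covers model-free procedures too.

Theorem 1(2) rests on a finite-sample inequality. It says that a transcript which screens the existing features well must also be informative about a feature that the protocol has never seen.

**Proposition 1 (Screening Generalizes).** *Suppose $H\ge1$. For $B\ge1$, let $a=\Pr\{w(\tilde X,Y)>B\}+1/(n\pi)$ and $\zeta=B(H+m)/p$. Every protocol satisfies*
$$I(\tilde X;V)\ \ge\ \Big(\mathrm{PSR}-2a-8\sqrt\zeta-\frac1L\Big)(L-\log L)-1 .$$

We next consider signals that are spread thinly over the sample. Let $\tau=\operatorname{ess\,sup}|\log(dP_1/dP_0)|$, and let $q_\beta\in[0,\pi]$ solve
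$$q_\beta(1-q_\beta)=(1-\beta)\pi(1-\pi).$$

**Corollary 1 (Diffuse Signals).** *Assume (C1)–(C3), $\tau\to0$, $\omega\to-\infty$ and $L/D\to\beta\in(0,1]$. Every protocol with $\mathrm{PSR}\to1$ has the following properties.*

*(1) Closed Form: $\mathrm{Leak}\ge n\{h(\pi)-h(q_\beta)\}-o(H)$. This is attained when $\beta<1$. When $\beta=1$, the bound is $(1-o(1))H$.*

*(2) Label Prediction: Disclose each label to the passive party independently with probability $\tau$. Let $\hat Y_i$ be the posterior mean of $Y_i$ given $V$ and the disclosed labels of the other users. Then*
$$\frac1n\sum_{i=1}^nE(Y_i-\hat Y_i)^2\le(1-\beta+o(1))\,\pi(1-\pi).$$

### 4.3 Reconstruction from Stage 1 of VFS

We now turn to the algorithm of [1] itself. After subsampling, $N$ users remain, and all the others are controls. Fix their label vector $y$, with class sizes $2\le N_1\le N_0$; we call the smaller class the cases. The passive party knows the test and the class sizes, which enter the statistic. It learns which groups survive the first round.

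Suppose that $G$ of the groups are mutually independent, are independent of the labels and the subsample, and have i.i.d. rows. The decision on group $\mathbf X_k$ is a function $\Delta(\mathbf X_k,y)\in\{0,1\}$ that is invariant under simultaneous permutations of the rows and the labels. Let $a_k$ be the fraction of label vectors with $N_1$ cases for which group $k$ would be retained. Averaging over the $G$ groups, put
$$v=\frac1G\sum_kE\{a_k(1-a_k)\},\qquad \kappa=\frac1G\sum_kE\{Z_k\,\Delta(\mathbf X_k,y)\}.$$
Here $Z_k$ is the distance covariance statistic of [1, Appendix D] divided by its permutation standard deviation, with $0/0=0$.

Let $A_k$ be the matrix of distances between the rows of $\mathbf X_k$. Let $\Pi$ be the orthogonal projection onto the space $\mathcal U$ of symmetric $N\times N$ matrices with zero diagonal and zero row sums; this is U-centering [20]. Put $B_k=-\Pi A_k/\|\Pi A_k\|_F$, or $B_k=0$ if $\Pi A_k=0$.

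**Theorem 2 (Reconstruction from Group Decisions).** *In this setting, each of the following holds with probability at least $1-1/N$.*

*(1) Exact Recovery: If $Gv\ge6N_1\log N$, no label vector with $N_1$ cases reproduces all the decisions, except $y$ and possibly, when $N_0=N_1$, its complement.*

*(2) Spectral Recovery: Suppose that there are at most $m$ further groups, $\kappa>0$ and $G\ge N\log N$. Let $\hat b$ be a leading unit eigenvector of $\sum_{k\text{ retained}}B_k$. For one choice of sign, the $N_1$ largest coordinates of $\pm\hat b$ miss at most a fraction*
$$C\Big\{\frac{N\log N}{\kappa^2G}+\Big(\frac{Nm}{\kappa G}\Big)^2\Big\}$$
*of the cases, where $C$ is an absolute constant.*

A permutation test of exact size $\alpha$ has $v=\alpha(1-\alpha)$. Suppose instead that the groups are identically distributed, $Z_k$ is asymptotically standard normal, and the test is $Z_k>z_\alpha$ with fixed $\alpha<1/2$. Then Fatou's lemma bounds $\kappa$ away from zero. Theorem 2 needs only polynomially many groups, whereas [1] allows $p$ to grow exponentially in a power of the number of cases. It also holds at every signal strength, including those for which Theorem 1(3) shows that leakage is avoidable.

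## 5 Numerical illustration

Table 1 evaluates the formula of Corollary 1(1). These are limiting values, not simulation results.

Table 1: Minimal fraction of the label entropy that is leaked.

| $\beta$ | 0.25 | 0.50 | 0.75 | 0.90 |
|---|---|---|---|---|
| $\pi=1/2$ | 0.19 | 0.40 | 0.65 | 0.83 |
| $\pi=0.01$ | 0.21 | 0.44 | 0.69 | 0.86 |
| $\pi\to0$ | 0.25 | 0.50 | 0.75 | 0.90 |

For balanced labels, the optimal channel is randomized response [21] with flip probability $(1-\sqrt\beta)/2$. For rare events, it essentially discloses a random fraction $\beta$ of the cases.

As an example, take balanced labels, diffuse signals and fixed $m$, and reduce $p=n^3$ features to $d=n^{2.25}$. The transition is at $D\approx2\log n$. If $D=1.5\log n$, every sure screening protocol asymptotically leaks at least about 40% of the label entropy. If $D=2.5\log n$, the same reduction can be made with a vanishing fraction.

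## 6 Conclusion

In the model studied here, the retained set is itself a disclosure, and its unavoidable size is asymptotically determined on both sides of the transition $D=\log(p/H)$. The results have limitations. The irrelevant features are assumed independent, and the upper bounds use the class-conditional laws. Theorem 1(2) and Corollary 1 are information-theoretic and give no efficient attack on a general protocol. The behavior inside the window $\omega=O(1)$ remains open.

## Appendix

Appendix A collects the lemmas. Appendix B proves Proposition 1, Theorem 1 and Corollary 1. Appendix C proves Theorem 2.

## A Useful lemmas

Write $r=u_1-u_0$, so that $u_q=1+(q-\pi)r$ and $|r|\le1/\pi$. With $\varphi(x)=(1+x)\log(1+x)-x$, put
$$g(q)=\mathrm{KL}(P_q\|F)=\int\varphi((q-\pi)r)\,dF .$$
If $U-Y_1-\tilde X_1$ is a Markov chain and $q=\Pr(Y_1=1\mid U)$, then $Eq=\pi$ and
$$I(U;\tilde X_1)=Eg(q),\qquad I(U;Y_1)=h(\pi)-Eh(q)=E\,\mathrm{kl}(q,\pi), \tag{2}$$
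where $\mathrm{kl}$ is the binary relative entropy.

**Lemma 1 (Variance of the Score).** *For every $q$, $\int u_q\log^2u_q\,dF\le\sigma^2g(q)$.*

*Proof.* Write $u=e^t$. For $t\ge0$,
$$(2+t)\varphi(u-1)-u\log^2u=e^t(t-2)+t+2\ge0,$$
since this expression vanishes at $0$ and has derivative $e^t(t-1)+1\ge0$. For $t\le0$,
$$2\varphi(u-1)-u\log^2u=2-e^t(t^2-2t+2)\ge0,$$
since this expression vanishes at $0$ and has derivative $-t^2e^t$. Now use $u_q\le K$ and integrate. □

**Lemma 2 (Properties of $\Gamma$).** *The function $\Gamma$ is convex and nondecreasing, and it satisfies (1). For $\beta<\beta'<1$,*
$$\Gamma(\beta')-\Gamma(\beta)\le h(\pi)\,\frac{\beta'-\beta}{1-\beta'} .$$

*Proof.* Monotonicity is clear. Convexity follows by choosing between two channels at random and including the choice in $U$. Together with $\Gamma(0)=0$ and $\Gamma(1)\le h(\pi)$, this gives the displayed bound and the upper bound in (1).

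For the lower bound, let $f(x)=|x|\log(1+|x|)$. On $[-1,\infty)$, the ratio $\varphi/f$ lies between two positive constants. Put $t=|q-\pi|\le1$. The ratio $\log(1+tx)/\log(1+x)$ is nondecreasing in $x>0$, because both functions vanish at $0$ and the ratio of their derivatives is nondecreasing. Since $|r|\le1/\pi$,
$$g(q)\le C\,\frac{t\log(1+t/\pi)}{\log(1+1/\pi)}\int f(r)\,dF .$$
We also have, for an absolute constant $c'>0$,
$$\iota\ge\pi g(1)\ge c'\pi\int f(r)\,dF,\qquad \mathrm{kl}(q,\pi)\ge\pi\varphi\Big(\frac{q-\pi}\pi\Big)\ge c't\log(1+t/\pi).$$
The first inequality uses $f(r/2)\ge f(r)/4$. As $h(\pi)\le2\pi\log(1/\pi)$, we obtain $g(q)/\iota\le C'\,\mathrm{kl}(q,\pi)/h(\pi)$. Take expectations and use (2). □

**Lemma 3 (Accuracy of Algorithm 1).** *Let $2m\le d'<p$, $L'=\log(p/d')$ and $t=nI(U_1;\tilde X_1)$. If $t>L'+\log L'$, then*
$$1-\mathrm{PSR}\le\frac2{L'}+\frac{\sigma^2D}{(t-L'-\log L')^2}.$$

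*Proof.* Let $M=L'e^{L'}$. An irrelevant feature has $E\Lambda_j=1$, so the expected number of irrelevant scores reaching $M$ is at most $p/M=d'/L'$. With probability at least $1-2/L'$, there are at most $d'/2$ of them. On that event, every feature whose score reaches $M$ is retained, because $m\le d'/2$.

For relevant $j$, $\log\Lambda_j$ is a sum of independent terms with total mean $t$. By Lemma 1, its variance is at most $\sigma^2t\le\sigma^2D$. Chebyshev's inequality completes the proof. □

**Lemma 4 (Uniform Control of Mixtures).** *Let $\mathcal C$ be the convex hull of at most $e^{3H}$ functions with values in $[0,B]$ and $F^n$-integrals at most $1$. Let $X_1^\circ,\dots,X_p^\circ$ be independent with law $F^n$. For every $M\ge0$,*
$$E\sup_{f\in\mathcal C}\Big\{\frac1p\sum_j(f(X_j^\circ)-M)_+-\int(f-M)_+\,dF^n\Big\}\le2\sqrt{\frac{6BH}p}+\frac{2BH}p .$$

*Proof.* Let $\epsilon_j$ be independent random signs. Symmetrization bounds the left side by
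$$\frac2p\,E\sup_{f\in\mathcal C}\sum_j\epsilon_j(f(X_j^\circ)-M)_+ .$$
The contraction principle says that applying a 1-Lipschitz function to each coordinate does not increase such an expected supremum [22, Theorem 4.12 and its proof]. We may therefore replace $(f-M)_+$ by $f$. The resulting supremum is linear in $f$, so it is attained at a generator of $\mathcal C$.

For each generator, the summands $\epsilon_jf(X_j^\circ)$ are centered, are bounded by $B$, and have variance at most $B$. By Bernstein's maximal inequality [23, Corollary 2.6], the expected maximum of $R$ such sums is at most $\sqrt{2pB\log R}+(B/3)\log R$. Use $\log R\le3H$. □

## B Proofs for the minimal leakage

### B.1 Proof of Proposition 1

We may assume $\zeta\le1$.

*Step 1: Truncation.* Let $\mathcal T=\{y:\sum_iy_i\le2n\pi\}$. Chebyshev's inequality gives $\Pr(Y\notin\mathcal T)\le1/(n\pi)$. Each $y\in\mathcal T$ has probability at least $\pi^{2n\pi}(1-\pi)^n\ge e^{-2H}$, so $|\mathcal T|\le e^{2H}$. Define
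$$\bar w(x,y)=w(x,y)\,\mathbf 1\{w(x,y)\le B,\ y\in\mathcal T\}.$$
The family $\{\bar w(\cdot,y)\}_y$ has at most $e^{2H}+1\le e^{3H}$ distinct members. Moreover, $E\int\bar w(x,Y)\,dF^n(x)\ge1-a$.

*Step 2: The posterior of a relevant index.* Let $J$ be uniform on $\mathcal F$, and let $\mathcal F'=\mathcal F\setminus\{J\}$. Then $\mathrm{PSR}=\Pr(J\in\hat{\mathcal F})$. The protocol depends on $\mathcal F$ only through $(\mathbf X,Y)$. Hence, given $(\mathcal F',\mathbf X,Y,T)$, the index $J$ equals $j\notin\mathcal F'$ with probability $w(X_j,Y)/Z$, where $Z=\sum_{j\notin\mathcal F'}w(X_j,Y)$.

Put $A=\sum_{j\in\hat{\mathcal F}\setminus\mathcal F'}\bar w(X_j,Y)$. The truncation affects the column $X_J$ with probability at most $a$, so $\mathrm{PSR}\le a+E(A/Z)$. Since $A\le Z$,
$$A/Z\le A/p+(1-Z/p)_+ .$$
Furthermore, $Z\ge\sum_{j\notin\mathcal F}\bar w(X_j,Y)$. Given $(Y,\mathcal F)$, this is a sum of $p-m$ independent terms, each with mean $\int\bar w(x,Y)\,dF^n\le1$ and variance at most $B$. Thus $E(1-Z/p)_+\le a+m/p+\sqrt{B/p}$, and
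$$\mathrm{PSR}\le2a+\frac mp+\sqrt{\frac Bp}+E\,\frac1p\sum_{j\in\hat{\mathcal F}}\bar w(X_j,Y). \tag{3}$$

*Step 3: Replacing the database by its law.* Let $\nu$ be the posterior law of $Y$ given $V$. Put $w_\nu(x)=\sum_y\nu(y)w(x,y)$, and define $\bar w_\nu$ likewise. Both $\mathbf X$ and $\hat{\mathcal F}$ are functions of $V$, so $\bar w(X_j,Y)$ may be replaced by $\bar w_\nu(X_j)$ in (3). For $M=e^L/L$,
$$\frac1p\sum_{j\in\hat{\mathcal F}}\bar w_\nu(X_j)\le\frac1L+\frac1p\sum_{j=1}^p(\bar w_\nu(X_j)-M)_+ .$$
On the right, replace the $m$ relevant columns by independent columns with law $F^n$, keeping $\nu$ unchanged. This changes the average by at most $mB/p$ and makes all $p$ columns i.i.d.

The posterior $\nu$ may depend on these columns in an arbitrary way. However, $\bar w_\nu$ always lies in the convex hull of the family from Step 1, so Lemma 4 applies. The error terms other than $2a$ and $1/L$ total
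$$\frac mp+\frac{mB}p+\frac{2BH}p+\sqrt{\frac Bp}+2\sqrt{\frac{6BH}p}\le2\zeta+6\sqrt\zeta\le8\sqrt\zeta .$$
Since $\bar w_\nu\le w_\nu$, we conclude that
$$\mathrm{PSR}-2a-8\sqrt\zeta-\frac1L\le E\int(w_\nu-M)_+\,dF^n. \tag{4}$$

*Step 4: Passing to information.* We have $\log M=L-\log L\ge1$ and $x\log x\ge-1$. Therefore
$$\int(w_\nu-M)_+\,dF^n\le\int_{\{w_\nu>M\}}w_\nu\,dF^n\le\frac{\int w_\nu\log w_\nu\,dF^n+1}{L-\log L}.$$
The function $w_\nu$ is the density of $\tilde X$ given $V$ with respect to the marginal law $F^n$ of $\tilde X$. Thus $E\int w_\nu\log w_\nu\,dF^n=I(\tilde X;V)$. Substituting into (4) proves the proposition. □

### B.2 Proof of Theorem 1

Condition (C3) implies $D\to\infty$, and hence $L\to\infty$.

*Part (1).* Set
$$\beta'=\{L+\log L+(\sigma^2D^3)^{1/4}\}/D,$$
so that $\beta'\to\beta$. Choose a channel with $I(U_1;\tilde X_1)\ge\beta'\iota$ and $I(U_1;Y_1)\le\Gamma(\beta')+h(\pi)/n$. Lemma 3 with $d'=d$ gives $1-\mathrm{PSR}\le2/L+\sqrt{\sigma^2/D}\to0$. Since $\mathbf X-Y-U$ is a Markov chain, Lemma 2 gives
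$$\mathrm{Leak}\le I(Y;U)=nI(U_1;Y_1)\le n\Gamma(\beta)+o(H).$$

*Part (2).* By Lemma 1, $\log w(\tilde X,Y)$ has mean $D$ and variance at most $\sigma^2D$. Choose $\log B=D+\tfrac12|\omega|\sqrt{\sigma^2D}$. Then
$$a\le\frac4{\omega^2}+\frac1{n\pi}\to0,\qquad \zeta=\Big(1+\frac mH\Big)e^{-|\omega|\sqrt{\sigma^2D}/2}\to0 .$$
Proposition 1 yields
$$I(\tilde X;V)\ge(\beta-o(1))D. \tag{5}$$

Put $W_i=(V,Y_1,\dots,Y_{i-1})$, so that $W_i-Y_i-\tilde X_i$ is a Markov chain. The $\tilde X_i$ are independent, and $\tilde X_{<i}$ is generated from $Y_{<i}$ by independent noise. Hence
$$I(\tilde X;V)=\sum_iI(\tilde X_i;V,\tilde X_{<i})\le\sum_iI(\tilde X_i;W_i). \tag{6}$$
The labels are independent as well, so $I(Y;V)=\sum_iI(Y_i;W_i)$. The definition of $\Gamma$, its convexity and its monotonicity give $I(Y;V)\ge n\Gamma(I(\tilde X;V)/D)$. Finally, $I(Y;\mathbf X)\le I(Y;\mathbf X\mid\mathcal F)\le mD$. Therefore
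$$\mathrm{Leak}=I(Y;V)-I(Y;\mathbf X)\ge n\Gamma(\beta-o(1))-mD. \tag{7}$$
Lemma 2 and (C2) finish this part.

*Part (3).* Let $\ell=\log(p/H)$. Then $\ell\to\infty$, and eventually $\ell<D$. Take
$$d''=\max(\lceil H/\ell^2\rceil,2m),\qquad d'=\min(d,d'').$$
We have $L\le L'\le\max(L,\ell+2\log\ell)$, so
$$D-L'-\log L'\ge\min\big\{(1-\beta-o(1))D,\ \omega\sqrt{\sigma^2D}-O(\log D)\big\}\gg\sqrt{\sigma^2D}.$$
Lemma 3 with $t=D$ gives $\mathrm{PSR}\to1$. The transcript is a $d'$-subset of the features. Hence, by (C2),
$$\mathrm{Leak}\le\log\binom p{d'}\le d''\log\frac{ep}{d''}=O(H/\ell+m\ell)=o(H).\qquad\square$$

### B.3 Proof of Corollary 1

Since $e^{-\tau}\le u_q\le e^\tau$, we have $g(q)=(1+o(1))\tfrac12(q-\pi)^2\int r^2dF$ uniformly in $q$. By (2), uniformly over channels,
$$\frac{I(U;\tilde X_1)}\iota=(1+o(1))\frac{\operatorname{Var}(q)}{\pi(1-\pi)}. \tag{8}$$
The derivations of (5)–(7) remain valid when $\beta=1$.

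*Part (1).* The expansion
$$h(q)=\log2-\sum_{k\ge1}\frac{\{1-4q(1-q)\}^k}{2k(2k-1)}$$
shows that $h(q)$ is a concave increasing function of $q(1-q)$. The constraint $\operatorname{Var}(q)\ge\beta\pi(1-\pi)$ is equivalent to $Eq(1-q)\le q_\beta(1-q_\beta)$. By Jensen's inequality, it implies $Eh(q)\le h(q_\beta)$. Equality holds when $q$ takes the two values $q_\beta$ and $1-q_\beta$ with mean $\pi$.

Thus the minimum of $I(U;Y_1)$ under the variance constraint is $\Gamma_0(\beta)=h(\pi)-h(q_\beta)$. This function is convex and lies in $[0,h(\pi)]$, so it obeys the continuity bound of Lemma 2. For $\beta<1$, (8) now gives $\Gamma(\beta)=\Gamma_0(\beta)+o(h(\pi))$, and Theorem 1 applies.

For $\beta=1$, (7) and (8) give $\mathrm{Leak}\ge n\Gamma_0(1-t)-o(H)$ for some $t\to0$. We have $q_{1-t}\le t\pi$. Also,
$$h(t\pi)\le th(\pi)+\pi h(t),$$
as is seen by conditioning the product of independent Bernoulli$(t)$ and Bernoulli$(\pi)$ variables on the second factor. Since $\pi\le h(\pi)$, it follows that $h(q_{1-t})=o(h(\pi))$.

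*Part (2).* Let $E_i=Y_i$ if label $i$ is disclosed, and let $E_i$ be an erasure otherwise. The total variation distance between $P_0$ and $P_1$ is at most $\tau$. Hence $P_y=(1-\tau)Q+\tau Q_y$ for some laws $Q,Q_0,Q_1$. Consequently, $\tilde X_i$ can be generated from $E_i$ by independent noise, and the argument for (6) gives
$$I(\tilde X;V)\le\sum_iI\big(\tilde X_i;V,(E_k)_{k\ne i}\big).$$
By (5) and (8), $n^{-1}\sum_i\operatorname{Var}(\hat Y_i)\ge(\beta-o(1))\pi(1-\pi)$. The claim follows from $E(Y_i-\hat Y_i)^2=\pi(1-\pi)-\operatorname{Var}(\hat Y_i)$. □

## C Proof of Theorem 2

*Part (1).* Identify label vectors with $N_1$-subsets, equipped with the metric $|y\setminus y'|$. By exchangeability of the rows, the quantity
$$\frac1G\sum_k\Pr\{\Delta(\mathbf X_k,y)\ne\Delta(\mathbf X_k,y')\}$$
depends only on $j=|y\setminus y'|$. Denote it by $\delta(j)$. As a function of the pair $(y,y')$, it satisfies the triangle inequality. Its average over independent uniform $y,y'$ is $2v$, so $\max_{j'}\delta(j')\ge2v$.

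Fix $j$, and put
$$\varrho=\min(j,N_1-j)+\min(j,N_0-j)\le N_1 .$$
We have $\varrho\ge1$ unless $j=0$ or $j=N_1=N_0$, which are the two permitted exceptions.

Two sets at distance $j$ from a common set can be at any distance from $0$ to $\varrho$ from each other. Indeed, their removed parts can differ in any number of elements up to $\min(j,N_1-j)$, and their added parts in any number up to $\min(j,N_0-j)$. Hence $\delta(j')\le2\delta(j)$ for all $j'\le\varrho$.

Any two label vectors are joined by at most $\lceil N_1/\varrho\rceil\le2N_1/\varrho$ steps of length at most $\varrho$. Thus $2v\le4N_1\delta(j)/\varrho$, that is, $\delta(j)\ge v\varrho/(2N_1)$.

By independence, a given $y'$ at distance $j$ reproduces all $G$ decisions with probability at most $e^{-G\delta(j)}\le N^{-3\varrho}$. There are $\binom{N_1}j\binom{N_0}j\le N^\varrho$ such vectors. Summing over $j$ bounds the failure probability by $N_1N^{-2}\le1/N$.

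*Part (2).* Define $W\in\mathcal U$ by the following off-diagonal entries:

- $1/\{N_1(N_1-1)\}$ for two cases;
- $1/\{N_0(N_0-1)\}$ for two controls;
- $-1/(N_0N_1)$ for a case and a control.

The distance covariance statistic of group $k$ equals $-2\langle A_k,W\rangle=-2\langle\Pi A_k,W\rangle$. Put $R=W/\|W\|_F$ and $N_*=\dim\mathcal U=N(N-3)/2$. The space $\mathcal U$ is the irreducible representation of the symmetric group with shape $(N-2,2)$ [24]. By Schur's lemma, $\langle B_k,R\rangle$ has permutation mean $0$ and permutation variance $1/N_*$ whenever $B_k\ne0$. Thus $Z_k=\sqrt{N_*}\langle B_k,R\rangle$.

Let $S=\sum_k\Delta(\mathbf X_k,y)B_k$, summed over the $G$ irrelevant groups. Its expectation lies in $\mathcal U$ and is invariant under the permutations that preserve $y$. Such a matrix has three off-diagonal values subject to two independent row-sum constraints, so it is a multiple of $R$. Hence
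$$ES=G\kappa R/\sqrt{N_*}.$$

Let $b=y/N_1-(\mathbf 1-y)/N_0$. The matrix $W-bb^\top$ is block diagonal, and its block for class $l$ is
$$-\frac{I-\mathbf 1\mathbf 1^\top/N_l}{N_l(N_l-1)} .$$
It is therefore negative semidefinite and annihilates $b$. So $b$ is the leading eigenvector of $W$, with eigenvalue $\|b\|^2=1/N_1+1/N_0$, and all other eigenvalues are nonpositive. Also,
$$\|W\|_F^2=\|b\|^4+\sum_l\frac1{N_l^2(N_l-1)}\le2\|b\|^4 .$$
The leading eigengap of $ES$ is thus at least $G\kappa/\sqrt{2N_*}\ge G\kappa/N$.

The matrix $EB_k^2$ is positive semidefinite and permutation invariant, annihilates $\mathbf 1$, and has trace at most $1$. Its norm is therefore at most $1/(N-1)$. The centered summands of $S$ are independent, have norm at most $2$, and have total matrix variance at most $s^2=G/(N-1)$. The matrix Bernstein inequality [25, Theorem 1.4] gives
$$\Pr(\|S-ES\|\ge t)\le2N\exp\Big\{-\frac{t^2/2}{s^2+2t/3}\Big\}.$$
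Since $G\ge N\log N$, we have $\|S-ES\|\le C\sqrt{G\log N/N}$ with probability at least $1-1/N$. The remaining groups add a matrix of norm at most $m$.

By the Davis–Kahan inequality [26], the leading unit eigenvector moves, up to sign, by at most $2^{3/2}$ times the norm of the perturbation divided by the eigengap. Hence, for one choice of sign,
$$\Big\|\pm\hat b-\frac b{\|b\|}\Big\|^2\le C\Big\{\frac{N\log N}{\kappa^2G}+\Big(\frac{Nm}{\kappa G}\Big)^2\Big\}.$$
Pair each missed case with a distinct wrongly selected control. In $b/\|b\|$, the coordinate of the case exceeds that of the control by $\|b\|$, whereas in $\pm\hat b$ it is no larger. Each pair therefore contributes at least $\|b\|^2/2\ge1/(2N_1)$ to the left side. This gives the stated bound. □
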